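# Three-Point Prototypes Suffice for Optimal Transport Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport graph neural networks describe a cloud of node embeddings by its Wasserstein distances to uniformly weighted prototypes. Existing guarantees for this readout need prototypes as large as the input, whereas trained models use small prototypes of a fixed size. We show that three points per prototype are enough, whatever the size of the input. In dimension at least three, these distances determine, among all measures with finite second moment, every positive continuous density on an open convex set. They also separate generic point clouds of all sizes. Both thresholds are sharp: two points never suffice, and in the plane no fixed number does. Finally, after Gaussian smoothing, three-point prototypes give a readout that is universal on all clouds in every dimension $d\ge2$.

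## 1 Introduction

A graph neural network (GNN) must turn a variable number of node embeddings into one vector. The OT-GNN model of Chen et al. (2020) does so by recording the Wasserstein distances from the embeddings to learned point clouds, called prototypes. Its purpose is to keep the information that summation discards.

The theory behind this model compares $n$-point inputs with $n$-point prototypes. This is the setting of the universality theorem of Chen et al., and of the later injectivity results for max filters (Cahill et al., 2022). There, any input can itself serve as a prototype, so the distances obviously identify it. The trained model is different. Its prototypes have ten points, and its inputs can have any size.

What do prototypes of a fixed size see? If their weights could vary, two points would recover every one-dimensional projection, and the Cramér–Wold theorem would do the rest. With fixed weights, one learns only the centroids of partitions of the input into parts of equal mass. The boundaries of the parts are not observed, and they depend on the unknown input. This is a nonlinear inverse problem. With two parts, it is the setting of Ulam's floating body problem, where uniqueness fails.

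We prove that a third part restores uniqueness.

**Our contributions.** First, we prove a Cramér–Wold theorem for optimal transport (OT) to prototypes of any fixed size $N\ge3$. It needs no smoothness, and the competing measure is arbitrary. Second, we show that the unmodified readout separates generic clouds of all sizes when $d\ge3$. Third, we deduce universal approximation with a prototype size that depends on neither the input size nor the accuracy. Finally, we show that $d\ge3$ and $N\ge3$ are exactly the right conditions. The planar counterexample comes from parallel transport in hyperbolic geometry.

## 2 Preliminaries

### 2.1 Optimal Transport to a Prototype

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment, with the 2-Wasserstein topology. We identify a point cloud with its uniform measure.

A **prototype** is a tuple $Y=(y_1,\dots,y_N)$ of points of $\mathbb R^d$, not necessarily distinct. It has fixed positive weights $w_1,\dots,w_N$ summing to one. Unless stated otherwise, $w_i=1/N$.

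A **splitting** of $\mu$ is a decomposition $\mu=\sum_i\mu_i$ into nonnegative measures of masses $w_i$. Its **moments** are $m_i=\int x\,d\mu_i$. The tuples $(m_1,\dots,m_N)$ form a compact convex set $K_w(\mu)$, the **moment body**. The two Wasserstein discrepancies of OT-GNN are

$$\mathcal W_{\rm dot}(\mu,Y)=\max_{m\in K_w(\mu)}\sum_i\langle y_i,m_i\rangle,$$

$$\mathcal W_{\rm L2}(\mu,Y)=\int|x|^2d\mu+\sum_iw_i|y_i|^2-2\mathcal W_{\rm dot}(\mu,Y).$$

Knowing $\mathcal W_{\rm dot}(\mu,\cdot)$ is the same as knowing $K_w(\mu)$. Knowing $\mathcal W_{\rm L2}(\mu,\cdot)$ adds only the second moment. All our results hold for both discrepancies, and $\mathcal W$ denotes either.

### 2.2 Balanced Cells

Affine functions $\ell_i(x)=\langle y_i,x\rangle-b_i$ define convex **cells** $\{\ell_i=\max_j\ell_j\}$. The tuple $(\ell_i)$ is **balanced** for $\mu$ if some splitting has each $\mu_i$ carried by cell $i$. Kantorovich duality (Villani, 2009; Aurenhammer et al., 1998) gives

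$$\mathcal W_{\rm dot}(\mu,Y)=\min_b\ \int\max_i\ell_i\,d\mu+\sum_iw_ib_i.\tag{1}$$

The minimum is attained, and the minimizers are the balanced tuples. Given one of them, the optimal splittings are exactly those carried by its cells. We use two consequences.

**Common moments.** Suppose that $K_w(\mu)=K_w(\nu)$, that $\mu$ gives no mass to hyperplanes, and that the $y_i$ are distinct. Then $\mu$ has a unique optimal splitting, and every optimal splitting of $\nu$ has the same moments as it.

**Compactness.** Limits of balanced tuples are balanced, by (1). If the gradients stay bounded, so do the coefficients of $\ell_i-\ell_j$, since $\mu(\ell_i\ge\ell_j)\ge w_i$ for all $i,j$.

## 3 Model

**The plain readout.** Given prototypes $Y_1,\dots,Y_M$ of size $N$, the model applies a multilayer perceptron (MLP) to $(\mathcal W(\mu,Y_1),\dots,\mathcal W(\mu,Y_M))$. Here $\mu$ is the cloud of node embeddings. A cloud and its duplication define the same measure, so the number of nodes should be appended when it matters.

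**The smoothed readout.** Fix a nondegenerate centered Gaussian $\gamma$. The smoothed readout uses $\mu*\gamma$ in place of $\mu$. This will handle degenerate inputs, such as repeated node embeddings.

**Complexity.** For $N=3$, formula (1) is a convex minimization in two variables for either readout. Its objective has one term per node.

## 4 Theoretical Analysis

We first identify inputs that fixed-size prototypes determine. We then derive universality and show that the hypotheses on $d$ and $N$ are sharp.

### 4.1 Identifiability

**Solid measures.** Let $C\subset\mathbb R^d$ be open and convex. A measure $\mu\in\mathcal P_2$ is **solid** on $C$ if $\mu(C)=1$, it gives no mass to hyperplanes, and on each compact subset of $C$ it dominates a positive multiple of Lebesgue measure. Examples include all log-concave densities and all Gaussian convolutions of measures in $\mathcal P_2$.

**Theorem 1.** *Let $N\ge3$, let $\mu$ be solid on $C$, and let $\nu\in\mathcal P_2$ be arbitrary. Suppose that $\mathcal W(\mu,Y)=\mathcal W(\nu,Y)$ for all prototypes $Y$ of size $N$. Then $\mu=\nu$ in each of the following cases:*

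*i) $d\ge3$ and the weights are uniform;*

*ii) $d\ge2$, $C=\mathbb R^d$, and the weights are any fixed weights with $\max_iw_i\le1/2$.*

*Proof:* See Appendix A.1. We show that the position of a wall between two cells of $\nu$ depends only on the corresponding wall of $\mu$. The graph of this correspondence contains so many line segments that it must be flat.

**Generic clouds.** A cloud $x_1,\dots,x_n$ with $n\ge3$ is **generic** if, for every forest on $\{1,\dots,n\}$ with at most three edges, the vectors $x_a-x_b$ along its edges are linearly independent. For $d\ge3$, this excludes only a proper algebraic subset.

**Theorem 2.** *Let $d\ge3$ and $N\ge3$. Two generic clouds, of any sizes, with the same discrepancies to all prototypes of size $N$ are equal.*

*Proof:* See Appendix A.2. The direction between any two points appears along an edge of the moment body.

**Implications.** Both theorems apply to the values $N=10$ and $d\in\{5,10\}$ used by Chen et al. Theorem 1 also has a geometric reading: a convex body of dimension at least three is determined by the centroid triples of its partitions into three parts of equal volume.

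### 4.2 Universality

A readout is **universal** on a compact set $\mathcal X\subset\mathcal P_2$ if the models of Section 3 are dense in $\mathcal C(\mathcal X)$. Here $N$ is fixed, while $M$, the prototypes and the MLP vary.

**Corollary 1.** *Let $N\ge3$.*

*i) For $d\ge2$, the smoothed readout is universal on every compact subset of $\mathcal P_2$.*

*ii) For $d\ge3$, the plain readout is universal on every compact set consisting of solid measures and generic clouds.*

*iii) For $d\ge2$ and $N=3$, almost every choice of $2nd+1$ prototypes makes the smoothed readout injective on all clouds of at most $n$ points.*

*Proof:* See Appendix A.3.

**Implications.** In (i), we may take all probability measures on a closed ball. One model with three-point prototypes then approximates a given continuous target on clouds of every size at once.

### 4.3 Sharpness

**Theorem 3.** *Suppose that $d\le2$ or $N\le2$.*

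*i) There are two distinct solid measures with the same discrepancies to all prototypes of size $N$.*

*ii) For some $n$, every dense open set and every full-measure set of $n$-point clouds contains two distinct clouds with this property.*

*Proof:* See Appendix A.4. In the plane, we construct an analytic density on a noncircular convex body that every prototype sees as rotationally symmetric.

These examples embed in any higher dimension, so the plain readout needs some nondegeneracy assumption.

The bound $1/2$ in Theorem 1(ii) is also sharp. If $w_1>1/2$, the first cell of every tuple balanced for the standard Gaussian contains a fixed ball about the origin. A small perturbation of the density in that ball, orthogonal to polynomials of degree at most two, is invisible.

## 5 Related Work

**Related Work on Set Representations.** Chen et al. (2020) introduced the readout and studied its universality for $N=n$. Cahill et al. (2022) showed that $2nd$ generic max filters separate $n$-point clouds. Their templates are again $n$-point prototypes. Sums of learned nonlinear features give a different route to injectivity (Zaheer et al., 2017; Amir et al., 2023). The finite witness theorem of Amir et al. reduces a separating analytic family to finitely many members. We use it in Corollary 1(iii), once Theorem 1 has supplied separation.

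**Related Work on Determining Measures.** Two-point targets determine a measure when their weights vary. For the quadratic cost, this amounts to uniqueness of the lift zonoid (Koshevoy and Mosler, 1998). Alattar et al. (2026) prove a version for finitely supported measures on geodesic spaces. Liu and Pagès (2020) determine measures by quantization errors at two points. They impose no mass constraint, so the squared error is linear in the measure. None of these results covers fixed weights.

For finite clouds, the moment body is a rescaled gravity body in the sense of Brieden and Gritzmann (2012). For a convex body and two parts, it encodes the Ulam floating body (Huang et al., 2019). Uniqueness fails there (Ryabogin, 2022), and is delicate even among polytopes (Dann et al., 2026). We know of no earlier uniqueness theorem for three parts.

Our proofs borrow three classical ideas. The chain of comparisons in Lemma 3 adapts the recovery of indifference curves from revealed preference (Samuelson, 1948; Mas-Colell, 1977). Lemma 4 uses the argument that doubly ruled surfaces are planes or quadrics (Hilbert and Cohn-Vossen, 1952). The relabeling step in Theorem 2 is in the spirit of Whitney (1932) and Boutin and Kemper (2004).

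## 6 Conclusion

Uniform prototypes of a fixed size identify all solid measures, and separate generic clouds of all sizes, exactly when the size and the dimension are both at least three. Gaussian smoothing removes the nondegeneracy assumption and also covers the plane. These results are qualitative. They give no stability rates, and they leave open the case of densities with nonconvex support.

## Appendix A. Theoretical Results

### A.1 Proof of Theorem 1

Throughout, $d\ge2$, $\mu$ is solid on $C$, and $K_w(\mu)=K_w(\nu)$. Solidity is preserved by orthogonal projection, and by normalized restriction to an open half-space of positive mass. The letter $c$ denotes positive constants.

**1. Quantiles and a comparison inequality.** A **cap** of mass $w_i$ in direction $u\ne0$ is a submeasure of that mass that maximizes the integral of $\langle u,x\rangle$. For $\mu$, it is the restriction to $\{\langle u,x\rangle>q_i(u)\}$, for a unique number $q_i(u)$.

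**Lemma 1.** *For every $i$ and $u\ne0$:*

*(a) There is a unique $q_i'(u)$ with $\nu(\langle u,x\rangle>q'_i(u))\le w_i\le\nu(\langle u,x\rangle\ge q'_i(u))$.*

*(b) The cap of $\nu$ is unique.*

*(c) After these caps are removed from $\mu$ and $\nu$, the normalized remainders have the same moment body for the remaining weights.*

*Proof.* All caps of $\nu$ have the same moment $m$ as the cap of $\mu$. They can differ only on a quantile hyperplane, where they take a prescribed fraction of the mass. If that fraction is in $(0,1)$ and the mass is not a single atom, different moments are possible. This proves (b).

For (c), the moment body of the remainder is, up to scale, the face of $K_w$ maximizing $\langle u,m_i\rangle$, with component $i$ deleted.

For (a), take a unit vector $v\perp u$ and put

$$D(\varepsilon)=\max_{K_w}\,\langle u+\varepsilon v,m_i-m\rangle .$$

Let $\rho$ be $\mu$ or $\nu$. Suppose $g$ is affine with gradient $u$, $\rho(g=0)=0$ and $\rho(g>0)=w_i$. For every affine $\tilde g$ with gradient $u+\varepsilon v$,

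$$D(\varepsilon)\le\int\tilde g_+\,d\rho-\int_{g>0}\tilde g\,d\rho=\int_{g\tilde g<0}|\tilde g|\,d\rho,$$

with equality if $\rho(\tilde g>0)=w_i$.

For $\mu$, equality holds with $\tilde g=g+\varepsilon\langle v,x\rangle-\beta_\varepsilon$, where $\beta_\varepsilon\to0$. Fix a closed $(d-1)$-dimensional ball $E\subset C\cap\{g=0\}$. Integration along its normals gives

$$D(\varepsilon)\ge c\int_E(\varepsilon\langle v,x\rangle-\beta_\varepsilon)^2dx\ge c'\varepsilon^2 .$$

If the quantile of $\nu$ were not unique, we could choose $g$ with $|g|\ge c$ $\nu$-almost everywhere. Taking $\tilde g=g+\varepsilon\langle v,x\rangle$ would give

$$D(\varepsilon)\le\varepsilon\int_{|x|\ge c/\varepsilon}|x|\,d\nu=o(\varepsilon^2),$$

a contradiction. $\square$

By uniqueness, $q_i$ and $q_i'$ are continuous and positively homogeneous. **Until step 5 we assume $N=3$.**

**Lemma 2.** *Let $(\ell_i)$ and $(\tilde\ell_i)$ be balanced for a measure $\rho$, with splittings of moments $m_i$ and $\tilde m_i$. Suppose $\ell_1-\ell_2$ and $\tilde\ell_1-\tilde\ell_2$ are positive multiples of $\langle u,x\rangle-t$ and $\langle u,x\rangle-\tilde t$. If $g=\ell_1-\ell_3$ has gradient $a$, then*

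$$\langle a,m_1-\tilde m_1\rangle\ge\int_{\langle u,x\rangle>t}g_+\,d\rho-\int_{\langle u,x\rangle\ge\tilde t}g_+\,d\rho.\tag{2}$$

*In particular, $t<\tilde t$ implies $\langle a,m_1-\tilde m_1\rangle\ge0$.*

*Proof.* The left side is $\int g\,d\rho_1-\int g\,d\tilde\rho_1$. The measure $\rho_1$ is carried by $\{g\ge0\}$ and equals $\rho$ on $\{\langle u,x\rangle>t,\ g>0\}$. The measure $\tilde\rho_1\le\rho$ is carried by $\{\langle u,x\rangle\ge\tilde t\}$. $\square$

**2. Walls of $\mu$ determine walls of $\nu$.** Fix a unit vector $u$ and let $I=(-q_2(-u),q_1(u))$. For $t\in I$, put $\ell=\langle u,x\rangle-t$. Then $\mu(\ell>0)>w_1$ and $\mu(\ell<0)>w_2$. For a unit vector $v\perp u$ and $r\in\mathbb R$, define

$$\ell_1=\langle v,x\rangle-r+\lambda_1\ell,\qquad \ell_2=\langle v,x\rangle-r-\lambda_2\ell,\qquad \ell_3=0,\tag{3}$$

where $\lambda_1,\lambda_2$ are chosen so that

$$\mu(\ell>0,\ \ell_1>0)=w_1,\qquad\mu(\ell<0,\ \ell_2>0)=w_2.$$

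Each $\lambda_i$ is a quantile of $(r-\langle v,x\rangle)/|\ell|$ on one side of $\{\ell=0\}$. By solidity, it is unique, continuous in $(u,t,v,r)$, and strictly increasing in $r$. The triple (3) is balanced for $\mu$ whenever $\lambda_1+\lambda_2>0$. Set

$$R(t,v)=\sup\{\langle v,x\rangle:x\in C,\ \ell(x)=0\},$$

$$U=\{(t,v,r):\lambda_1+\lambda_2>0,\ r<R(t,v)\}.$$

The function $R$ is lower semicontinuous, so $U$ is open. It is concave in $t$. Hence, for fixed $v$, it is either finite and continuous on $I$ or identically infinite.

We claim that $\lambda_1+\lambda_2>0$ for $r$ near $R$, and that

$$\frac{(\ell_1,\ell_2,0)}{\lambda_1+\lambda_2}\longrightarrow(g_1,g_2,0)\quad\text{as }r\uparrow R,\qquad g_1-g_2=\ell,\quad\mu(g_i>0)=w_i.$$

Suppose first that $R<\infty$, and take $r=R$. The convex set $C\cap\{\ell_1>0\}$ meets $\{\ell>0\}$ and misses $\{\ell=0\}$, so it lies in $\{\ell>0\}$. Likewise, $C\cap\{\ell_2>0\}\subset\{\ell<0\}$. Thus $\mu(\ell_i>0)=w_i$. At a point of the first set we have $\ell_1>0\ge\ell_2$ and $\ell>0$, so $\lambda_1+\lambda_2>0$.

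If $R=\infty$, dividing the defining conditions by $r$ gives

$$r/\lambda_1\to q_1(u)-t,\qquad r/\lambda_2\to t+q_2(-u).$$

The limit is then $g_1=\alpha(\langle u,x\rangle-q_1(u))$ and $g_2=(1-\alpha)(\langle-u,x\rangle-q_2(-u))$, where $t=\alpha q_1(u)-(1-\alpha)q_2(-u)$. This proves the claim.

We call $(g_1,g_2,0)$ the **terminal triple**, and define

$$F(\ell,v)=q_1'(\nabla g_1)-q_2'(\nabla g_2).\tag{4}$$

In both cases, $F$ is continuous in $t$.

**Lemma 3.** *Let $(t,v,r)\in U$. Every $\nu$-balanced triple $(\ell_i')$ with the same gradients as (3) satisfies*

$$\ell_1'-\ell_2'=(\lambda_1+\lambda_2)\big(\langle u,x\rangle-F(\ell,v)\big).$$

*The function $F$ is nondecreasing in $t$. If $d\ge3$ or $C=\mathbb R^d$, it does not depend on $v$.*

*Proof.* At each point of $U$, let $T$ be the nonempty set of numbers $t'$ such that some such triple has $\ell_1'-\ell_2'=(\lambda_1+\lambda_2)(\langle u,x\rangle-t')$.

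*The terminal value.* Take a $\nu$-balanced triple with the terminal gradients. By common moments, $\nu_1$ and $\nu_2$ are caps in the directions $\nabla g_1$ and $\nabla g_2$. Apply Lemma 1(c) to remove $\nu_2$, and then Lemma 1(a) to the remainder. Only one hyperplane with normal $\nabla g_1$ weakly separates $\nu_1$ from $\nu_3$. Both $\{\ell_1'=\ell_3'\}$ and the quantile hyperplane of $\nu$ do so. Therefore

$$\ell_1'-\ell_3'=\langle\nabla g_1,x\rangle-q_1'(\nabla g_1).$$

The same holds for index 2. By compactness, all elements of $T$ tend to $F(\ell,v)$ as $r\uparrow R$.

*Local monotonicity.* Use $(t,a)$ as local coordinates on $U$, where $a=v+\lambda_1u$. Work in a small compact product neighborhood. Since $r<R$, some fixed ball in $C$, centered on the wall between cells 1 and 2, has $\ell_1\ge c$ for all parameters in this neighborhood. For $t<\tilde t$, inequality (2) for $\mu$ gives $\langle a,m_1-\tilde m_1\rangle\ge c(\tilde t-t)$. Hence

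$$\langle\tilde a,m_1-\tilde m_1\rangle\ge c(\tilde t-t)-|a-\tilde a|\,|m_1-\tilde m_1|.$$

Suppose the right side is positive. Then every element of $T(t,a)$ is at most every element of $T(\tilde t,\tilde a)$. Otherwise, Lemma 2 for $\nu$, with the two triples exchanged, would give $\langle\tilde a,\tilde m_1-m_1\rangle\ge0$.

Now join any two points of the neighborhood with $t<\tilde t$ by a path along which $a$ is a Lipschitz function of $t$. The moment $m_1$ is uniformly continuous. So the right side above is positive at every step of a sufficiently fine subdivision. Chaining the steps gives

$$T(t,a)\le T(\tilde t,\tilde a)\quad\text{whenever }t<\tilde t,$$

for all $a,\tilde a$ in the neighborhood.

*Propagation.* It follows that the one-sided limits $T^\pm(t,a)=\lim_{s\to t^\pm}T(s,a)$ exist, are locally independent of $a$, and satisfy $T^-\le T\le T^+$. They are therefore constant on each connected component of the slice $U_t=\{(v,r):(t,v,r)\in U\}$.

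For each $v$, the admissible $r$ form a nonempty interval ending at $R$. Letting $r\uparrow R$ gives $T^-\le F\le T^+$. For $\tilde t$ slightly larger than $t$,

$$T^+(t,a)\le T^-(\tilde t,a)\le F(\langle u,\cdot\rangle-\tilde t,v).$$

Continuity of $F$ in $t$ gives $T^+=F$, and similarly $T^-=F$. Thus $T=\{F\}$, and $F$ is nondecreasing.

If $d\ge3$, the vectors $v$ form a connected sphere. The open set $U_t$ has a nonempty interval over each of them, so it is connected. Hence $F$ does not depend on $v$. If $C=\mathbb R^d$, this follows directly from the terminal triple. $\square$

**3. The correspondence is linear.** Suppose we are in case (i) or (ii) of the theorem, still with $N=3$. Project both measures onto a plane. Their moment bodies remain equal, and the function $F$ of the projected pair is the restriction of the original one.

Thus, in steps 3 and 4, we may assume that $d=2$, that $F$ does not depend on $v$, and that one of the following holds:

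- $C\ne\mathbb R^2$ and all weights equal $1/3$;
- $C=\mathbb R^2$ and all weights are at most $1/2$.

Write $F_{12}(u,t)$ for $F$, extended by positive homogeneity. Define $F_{ij}$ by relabeling the cells. By (4), $F_{ji}(u,t)=-F_{ij}(-u,-t)$. Lemma 3 and compactness show that these functions are jointly continuous.

A **fan** is a $\mu$-balanced triple with affinely independent gradients. Its **apex** is the point where the three functions agree. If the apex lies in $C$, then cell 3 has mass on both sides of the line $\{\ell_1=\ell_2\}$. After subtracting $\ell_3$ and rescaling, the fan therefore has the form (3), with parameters in $U$. So Lemma 3 applies to each of its three walls.

**Lemma 4.** *There are $B\ge0$ and $h\in\mathbb R^2$ such that $F_{ij}(u,t)=Bt+\langle h,u\rangle$ for all $i\ne j$.*

The sign of $B$ will follow from monotonicity, so we only prove the formula.

*Proof when $C\ne\mathbb R^2$.* All $F_{ij}$ are the same odd, homogeneous function $F$ on

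$$\mathcal A=\{\ell\text{ affine}:1/3<\mu(\ell>0)<2/3\}.$$

The zero lines of these functions form an open Möbius band $\mathcal M$. The graph

$$S=\{[\ell:F(\ell)]:\ell\in\mathcal A\}\subset\mathbb{RP}^3$$

is homeomorphic to $\mathcal M$.

Identify $x\in\mathbb R^2$ with the ray through $(x,1)$. Then $C$ becomes a convex open subset of the sphere, with a boundary curve $\Gamma$, and affine functions become linear forms. Each line of $\mathcal M$ becomes a great circle that meets $\Gamma$ in exactly two points. These are its **ends**, one for each choice of $v$. The terminal functions $g_1,g_2$ vanish at the chosen end.

Fix $x\in\Gamma$, and rotate an oriented great circle about $x$, starting from a supporting position. The mass on its positive side rises from 0 to 1 and then falls back, strictly while it is in $(0,1)$. Up to positive factors, there are thus exactly two affine functions $g$ with $g(x)=0$ and $\mu(g>0)=1/3$. They are linearly independent. By (4), $F$ is the restriction of a linear function on $\{\ell\in\mathcal A:\ell(x)=0\}$. So the part of $S$ above the lines ending at $x$ lies in a projective line $L_x$. Since $F$ does not depend on $v$, this holds at both ends of every line.

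A line has antipodal ends only if it is contained in $C$. All such lines are parallel, because $C\ne\mathbb R^2$. Remove that direction from $\mathcal M$, if there is one. What remains is a connected, dense, open set $\mathcal M_0$.

Take a line in $\mathcal M_0$ and small disjoint arcs $J,J'\subset\Gamma$ around its ends. The pairs $(x,z)\in J\times J'$ correspond bijectively to the lines in a neighborhood of it. So every $L_x$ meets every $L_z$ at a point of $S$. These points are distinct, and they fill a neighborhood in $S$.

If two of the lines $L_x$, $x\in J$, lie in a plane, then each $L_z$ has two points in that plane and lies in it. Otherwise, three of the $L_x$ are pairwise skew and lie on a smooth quadric. Each $L_z$ has three points on this quadric, so it lies on it.

Hence, over $\mathcal M_0$, the surface $S$ lies locally in a plane or a smooth quadric. Two different such surfaces intersect in dimension at most one. By connectedness and density, a single one contains all of $S$.

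A smooth quadric in $\mathbb{RP}^3$ that contains a line is a torus. A Möbius band does not embed in a torus, since the torus is orientable. So $S$ lies in a plane. That plane does not contain $[0:1]$, because $\mathcal M$ is open. It is therefore the graph of a linear function. $\square$

*Proof when $C=\mathbb R^2$.* By (4),

$$F_{ij}(u,t)=A_{ij}(u)+B_{ij}(u)t$$

is the affine function of $t$ that sends $q_i(u)$ to $q_i'(u)$ and $-q_j(-u)$ to $-q_j'(-u)$. Its coefficients are continuous.

Fix orthonormal coordinates and let $u_\xi=(1,\xi)$ for $|\xi|\le1$. Write $A(\xi),B(\xi)$ for $A_{12}(u_\xi),B_{12}(u_\xi)$, and put

$$Q(\xi)=q_1(u_\xi),\qquad P(\xi)=-q_2(-u_\xi),\qquad L=Q-P>0.$$

Let $\varepsilon=|\xi-\eta|>0$ be small, and let $\theta$ range over a compact subset of $(0,1)$. Consider a fan with

$$\ell_1-\ell_3=\theta\big(\langle u_\xi,x\rangle-Q(\xi)+\delta_1\big),\qquad
\ell_3-\ell_2=(1-\theta)\big(\langle u_\eta,x\rangle-P(\eta)-\delta_2\big).$$

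The half-planes $H_i=\{\ell_i>\ell_3\}$ have masses at least $w_i$, so $\delta_i\ge0$. Their union has mass $w_1+w_2$, so

$$(\mu(H_1)-w_1)+(\mu(H_2)-w_2)=\mu(H_1\cap H_2).$$

When $\xi=\eta$, the half-planes of a balanced triple are disjoint and $\delta_1=\delta_2=0$. By compactness, $\delta_i\to0$ uniformly as $\varepsilon\to0$. Solidity then gives $\delta_1+\delta_2=O(\mu(H_1\cap H_2))$.

On $H_1\cap H_2$, we have $(\xi-\eta)x_2\ge c$ and $|x_1+\xi x_2|=O(1+\varepsilon|x_2|)$. For a suitable $c>0$, it follows that

$$\delta_1+\delta_2=O(e(\xi)),\qquad e(\xi)=\mu\big(|x_2|\ge c/\varepsilon,\ |x_1/x_2+\xi|\le\varepsilon/c\big).$$

As $\xi$ runs over a grid of mesh $\varepsilon$ or $\varepsilon/2$, these sets have bounded overlap. Since $\mu$ has finite second moment, the sum of $e(\xi)$ over the grid is $O(\varepsilon^2)$.

Apply Lemma 3 to $\ell_1'-\ell_2'=(\ell_1'-\ell_3')+(\ell_3'-\ell_2')$. The functions $F_{13}$ and $F_{12}$ agree at $(u_\xi,Q(\xi))$. The functions $F_{32}$ and $F_{12}$ agree at $(u_\eta,P(\eta))$. With $\zeta=\theta\xi+(1-\theta)\eta$, we obtain

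$$\begin{aligned}&A(\zeta)+B(\zeta)\big(\theta Q(\xi)+(1-\theta)P(\eta)\big)\\&\qquad=\theta(A+BQ)(\xi)+(1-\theta)(A+BP)(\eta)+O(e(\xi)).\end{aligned}\tag{5}$$

Choose $\theta$ so that $\theta L(\xi)=(1-\theta)L(\eta)$. Exchanging $(\xi,\theta)$ with $(\eta,1-\theta)$ then leaves the left side of (5) unchanged. Subtracting the two versions gives

$$|B(\xi)-B(\eta)|=O(e(\xi)+e(\eta)).$$

Sum along a grid and let $\varepsilon\to0$. This shows that $B$ is constant.

Now take $\theta=1/2$ in (5). On a grid of mesh $\varepsilon/2$, the absolute second differences of $A$ sum to $O(\varepsilon^2)$. The slopes of its piecewise linear interpolant therefore vary by $O(\varepsilon)$. So $A$ is affine.

Rotating the coordinates and relabeling the cells, we conclude that

$$F_{ij}(u,t)=B_{ij}t+\langle h_{ij},u\rangle,$$

with constants symmetric in $i,j$. In particular, $q_i'=B_{ij}q_i+\langle h_{ij},\cdot\rangle$ for both $j\ne i$. If $w_i\ne1/2$, then $q_i(u)+q_i(-u)\ne0$, so this identity determines $B_{ij}$ and $h_{ij}$. At least two weights differ from $1/2$. Hence all three pairs of constants agree. $\square$

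**4. Recovering the planar measure.** By Lemmas 3 and 4, a fan with apex $p\in C$ corresponds to a $\nu$-balanced triple with apex $Bp+h$.

**Lemma 5.** *In the planar setting of step 3, $\mu=\nu$.*

*Proof. The scale is positive.* Suppose $B=0$. Choose $u$ so that $\nu$ gives no mass to $\{\langle u,x-h\rangle=0\}\setminus\{h\}$. Take two nearby fans (3) with apexes in $C$, the same $a=\nabla\ell_1$, and $t<\tilde t$. Inequality (2) for $\mu$ gives $\langle a,m_1-\tilde m_1\rangle>0$. For $\nu$, both apexes are $h$, so (2) with the triples exchanged gives $\langle a,\tilde m_1-m_1\rangle\ge0$. This is a contradiction.

Let $\hat\nu$ be the image of $\nu$ under $x\mapsto(x-h)/B$. Every fan with apex in $C$ is balanced for $\hat\nu$. Put $\sigma=B\hat\nu-\mu$.

*The signed measure $\sigma$ vanishes near each apex.* Take a fan (3) with apex $(t_0,r_0)\in C$, in the coordinates $x_1=\langle u,x\rangle$ and $x_2=\langle v,x\rangle$. Parametrize nearby fans by $t$ and $\lambda=\lambda_1$. Their apexes are $(t,r(t,\lambda))$, with $r$ continuous.

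Fix $\lambda$. Write $g_t=\ell_1$ and $\psi(t)=\langle a,m_1\rangle$, and note that $a$ does not depend on $t$. For $t<\tilde t$, inequality (2) in both orders gives

$$\int_{t<x_1<\tilde t}(g_t)_+\,d\rho\ \le\ \psi(t)-\psi(\tilde t)\ \le\ \int_{t\le x_1\le\tilde t}(g_{\tilde t})_+\,d\rho .$$

This holds for $\rho=\mu$ and, by common moments, for $\rho=B\hat\nu$.

On a thin strip, both integrands are uniformly close to $(x_2-r(x_1,\lambda))_+$. Sum over fine subdivisions that avoid the countably many atoms of the first marginal of $\hat\nu$. We get

$$\int_{x_1\in J}(x_2-r(x_1,\lambda))_+\,d\sigma=0$$

for every interval $J$ near $t_0$ whose endpoints avoid these atoms.

Given $r$ near $r_0$, cut $J$ into short pieces. On each piece, choose $\lambda$ so that $r(x_1,\lambda)$ is uniformly close to $r$. In the limit,

$$\int_{x_1\in J}(x_2-r)_+\,d\sigma=0.\tag{6}$$

Differentiating twice in $r$, in the sense of distributions, shows that $\sigma=0$ near the apex.

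*All points of $C$ but at most one are apexes.* Fix $p\in C$. Starting from any ray at $p$, draw three consecutive sectors of masses $w_1,w_2,w_3$. Their angles are positive and depend continuously on the ray. If all three are less than $\pi$, the sectors are the cells of a fan.

For each $i$, the starting rays for which sector $i$ has angle at least $\pi$ form a closed set. These three sets are disjoint. If they cover the circle, one of them is the whole circle. Then every half-plane bounded by a line through $p$ has mass at most $w_i\le1/2$. So $w_i=1/2$, and all lines through $p$ bisect $\mu$. At most one point has this property, since the bisecting line in each direction is unique.

*Conclusion when $C\ne\mathbb R^2$.* The weights equal $1/3$, so there is no exceptional point. Thus $\sigma=0$ on $C$, and $\sigma\ge0$ elsewhere. Any $z\notin C$ lies on a line that bisects $\mu$. Use that line in (3), with $v$ pointing from $C$ toward $z$ and $r$ just below $R$. Then (6) shows that $\sigma=0$ near $z$. Hence $\sigma=0$, and total mass gives $B=1$.

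*Conclusion when $C=\mathbb R^2$.* Here $\sigma=(B-1)\delta_{p_0}$ for some point $p_0$. Take a fan with another apex. One of its closed cells, say cell $i$, misses $p_0$. This cell has $\hat\nu$-mass $w_i/B$, and its boundary is $\hat\nu$-null. Since the fan is balanced for $\hat\nu$, we get $B=1$ and $\sigma=0$.

In both cases, $\nu$ is the translate of $\mu$ by $h$. Both measures have mean $\sum_im_i$, so $h=0$. $\square$

**5. All dimensions and prototype sizes.** For $N=3$, all planar projections of $\mu$ and $\nu$ agree. The Cramér–Wold theorem gives $\mu=\nu$.

Let $N>3$ in case (ii). Making two prototype points coincide merges their weights. As long as there are at least four weights, the two smallest sum to at most $1/2$. Repeated merging therefore reduces to $N=3$.

Let $N>3$ in case (i). Fix $u$, and write $\mu=\sum_{j=1}^N\mu^j$ and $\nu=\sum_{j=1}^N\nu^j$ by removing successive caps of mass $1/N$ in direction $u$. Lemma 1(c), applied in the directions $u$ and $-u$, shows that

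$$\mu^j+\mu^{j+1}+\mu^{j+2}\quad\text{and}\quad\nu^j+\nu^{j+1}+\nu^{j+2}$$

have the same moment body for three equal weights. After normalization, the first is solid on a convex slab of $C$. By the case $N=3$, the two sums are equal, and so are their successive caps. Hence $\mu^j=\nu^j$ for every $j$. $\square$

### A.2 Proof of Theorem 2

Merge the weights into three weights $w_i\le1/2$, as above. Let $K$ be the moment body of a generic cloud $X$ of size $n$. Let $\mathcal D(K)$ be the set of lines $\mathbb Rv$ such that some edge direction of $K$ has all three components in $\mathbb Rv$. We first show that

$$\mathcal D(K)=\{\mathbb R(x_a-x_b):a\ne b\}.$$

**1. No other directions occur.** The body $K$ is a linear image of a $3\times n$ transportation polytope. Each edge of $K$ is parallel to the image of an edge of that polytope, whose direction is a cyclic exchange of two or three points. Up to order, the images are

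$$(x_a-x_b,\ x_b-x_a,\ 0)\quad\text{and}\quad(x_a-x_b,\ x_b-x_c,\ x_c-x_a).$$

The components of the second span a plane, so only the first can contribute to $\mathcal D(K)$.

**2. Every pair occurs.** Fix $a\ne b$. We need integers $0\le n_i\le w_in$ such that $\sum_in_i=n-2$, each $n_i<n/2$, and $n_i<w_in$ for at least two indices.

Start from $n_i=\lceil w_in\rceil-1$, whose sum is $n-1$, $n-2$ or $n-3$. If it is $n-1$, decrease a positive $n_i$ by one. If it is $n-3$, all $w_in$ are integers, and we increase by one an $n_i$ with $w_i<1/2$.

Project onto a plane orthogonal to $x_a-x_b$, and let $p$ be the common image of these two points. By genericity, we can choose the plane so that the other images differ from $p$ and lie on distinct lines through $p$. We claim that three sectors at $p$, each of angle less than $\pi$, contain $n_1,n_2,n_3$ of these images in their interiors.

Say $n_1$ is largest, and note that $n_1\le\lceil(n-2)/2\rceil$. Rotate a line about $p$, and count the images on one side whenever the line avoids them. The count changes by one at a time and reaches at least $n_1$. If it equals $n_1$ somewhere, narrow that half-plane slightly and divide the other side by a ray. Otherwise it always exceeds $n_1$. Then any three consecutive sectors with the required counts have angles less than $\pi$.

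These sectors are the cells of a balanced triple, because the mass at $p$ fills the deficits $w_i-n_i/n$. The optimal splittings differ only in how $x_a$ and $x_b$ share those deficits. At least two deficits are positive, so the exposed face of $K$ has positive dimension. All its edge directions have components in $\mathbb R(x_a-x_b)$.

**3. The directions determine the shape.** Let $X'$ be a generic cloud with the same moment body. In a generic cloud, distinct pairs have distinct directions. So $X'$ also has $n$ points, and the directions define a bijection between the pairs of the two clouds.

Three pairs form a triangle exactly when their directions are linearly dependent. The bijection therefore preserves triangles, and hence adjacency. Three pairwise adjacent pairs that do not form a triangle share a point. For $n\ge4$, the bijection thus sends the pairs at one point to the pairs at one point, so it comes from a relabeling. For $n=3$, every bijection of pairs does.

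After relabeling, $x_a'-x_b'=\lambda_{ab}(x_a-x_b)$. Summing around triangles shows that all $\lambda_{ab}$ equal one number $\lambda$. The means agree, so we place them at the origin. Then $X'=\lambda X$ and $K=\lambda K$, which gives $\lambda=\pm1$.

**4. The sign is positive.** Suppose $\lambda=-1$, and pick a weight $w_i<1/2$. The projection $Z$ of $K$ onto component $i$ satisfies $Z=-Z$. Put

$$k=\max(0,\lfloor w_in\rfloor-1),\qquad\theta=w_in-k\in(0,2).$$

Moving a direction to its opposite along a generic path reverses the order of the projected points by adjacent transpositions. So some direction $u$ has exactly one tied pair $a,b$, with exactly $k$ points above it. The face of $Z$ in direction $u$ is a segment of length $\min(\theta,2-\theta)|x_a-x_b|/n$.

The opposite face has the same length. Hence $w_in-(n-2-k)$ equals $2-\theta$ or $\theta$. The first option gives $w_i=1/2$. The second gives $n=2k+2$, so either $n=2$ or $n=2\lfloor w_in\rfloor<n$. All of these are impossible, so $X'=X$. $\square$

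### A.3 Proof of Corollary 1

**1.** The measure $\mu*\gamma$ is solid on $\mathbb R^d$. It determines $\mu$, since the characteristic function of $\gamma$ never vanishes. By Theorems 1 and 2, the features in (i) and (ii) separate the points of $\mathcal X$. They are continuous, so polynomials in finitely many of them are dense, by the Stone–Weierstrass theorem. An MLP approximates each such polynomial uniformly on compact sets (Cybenko, 1989).

**2.** For (iii), we use the finite witness theorem of Amir et al. (2023):

> Let $\mathbb M$ be a countable union of affine sets of dimension at most $D$, let $\Theta$ be a connected open subset of a Euclidean space, and let $f:\mathbb M\times\Theta\to\mathbb R$ be analytic. For almost every choice of $2D+1$ parameters in $\Theta$, any two points of $\mathbb M$ separated by some $f(\cdot,\theta)$ are separated by one of the chosen parameters.

Let $\mathbb M$ be $n$ disjoint affine copies of $\mathbb R^{nd}$, where copy $k$ represents the cloud of the first $k$ points. Let $\Theta$ be the set of affinely independent triples. When $d=2$, keep only the positively oriented ones, since the others are relabelings. Then $\Theta$ is open and connected. By Theorem 1 and continuity, its prototypes separate distinct smoothed clouds.

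It remains to check analyticity. Set $b_3=0$ in (1). Up to polynomial terms, the objective is an average of expectations of $\max(s_1,s_2,0)$ under nondegenerate planar Gaussians. Their means and covariances are polynomial in $(X,Y,b)$, so the objective is analytic. Its Hessian in $(b_1,b_2)$ is the quadratic form

$$c_{13}\beta_1^2+c_{23}\beta_2^2+c_{12}(\beta_1-\beta_2)^2,$$

where each $c_{ij}>0$ is an integral of the density along a wall. By the analytic implicit function theorem, the minimizer and the minimum are analytic in $(X,Y)$. $\square$

### A.4 Proof of Theorem 3

For (ii), it suffices to find an orthogonal involution of $(\mathbb R^d)^n$ that, on a nonempty open set, changes the cloud but not its moment body. Any dense open or full-measure set then contains a cloud from that set together with its image.

**1. The case $N\le2$.** A centered prototype is centrally symmetric. So reflecting a measure through its mean changes no discrepancy. Apply this to an asymmetric solid measure, or to asymmetric three-point clouds.

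**2. The case $d=1$.** The moment body depends only on the means of the $N$ consecutive blocks of equal mass. For (i), perturb a Gaussian density inside one block by a small, smooth, compactly supported function orthogonal to $1,x,x^2$. For (ii), take $3N$ points, of which three form an asymmetric cluster far to the left. Reflect that cluster through its mean.

**3. Planar clouds, $N\ge3$.** Let $n=2N$, and consider the orthogonal involution

$$x_k\mapsto x_k-2(-1)^k\bar v,\qquad\bar v=\frac1n\sum_j(-1)^jx_j.$$

It fixes the regular $n$-gon. Near that polygon, a cloud and its image are in convex position with the same cyclic order. They differ when $\bar v\ne0$.

For generic $Y$, an optimal plan assigns two whole points to each $y_i$, and different pairs are strictly separated by lines. The pairs thus form a noncrossing perfect matching. Each chord has an even number of vertices on either side, so it joins an even vertex to an odd one. The involution preserves the sum of each such pair, and hence the value of the plan. Applying this in both directions proves equality for generic $Y$. Continuity extends it to all $Y$.

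**4. Planar solid measures, $N\ge3$.** On the unit disc, put $z(p)=\sqrt{1-|p|^2}$. The map $p\mapsto(1,p)/z$ identifies the disc with the hyperboloid model of the hyperbolic plane. Hyperbolic area has density $z^{-3}$. The disc $C=\{z>1/(N+1)\}$ has hyperbolic area $2\pi N$. Let $\mu$ be normalized hyperbolic area on $C$.

The hyperbolic unit tangent vectors at $p$ are

$$E=(0,e)-\frac sz(1,p),$$

where $(e,s)\in\mathbb R^2\times\mathbb R$ is a Euclidean unit vector orthogonal to $(p,z)$. A field $E$ along a curve is parallel exactly when $dE$ is proportional to $(1,p)$. This means

$$z\,de=s\,dp.\tag{7}$$

For small $\tau$, rotate the orthonormal pair:

$$(p_\tau,z_\tau)=\cos\tau\,(p,z)+\sin\tau\,(e,s),\qquad(e_\tau,s_\tau)=-\sin\tau\,(p,z)+\cos\tau\,(e,s).$$

On a fixed compact neighborhood of $\overline C$ in the unit disc, $z_\tau=z(p_\tau)>0$. Equation (7) gives

$$\frac{dp_\tau}{z_\tau}=\frac{dp}{z},\qquad z_\tau\,de_\tau=s_\tau\,dp_\tau.\tag{8}$$

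*Deforming one region.* Let $A$ be a convex region in that neighborhood, with piecewise smooth boundary and hyperbolic area in $2\pi\mathbb N$. By Gauss–Bonnet, parallel transport around a region rotates vectors by its area, up to sign. So a parallel unit field along $\partial A$ closes up, and $p_\tau$ traces a closed curve. By (8), this curve has the same tangent directions as $\partial A$, in the same order. It therefore bounds a convex region $A_\tau$.

Also by (8), $\partial A_\tau$ carries a closed parallel unit field. So the hyperbolic area of $A_\tau$ is a multiple of $2\pi$. By continuity in $\tau$, it equals that of $A$.

The first moment is preserved too. Since $p\,z^{-3}=\nabla(1/z)$, the integral of $p\,z^{-3}$ over $A$ is a quarter-turn of $\oint_{\partial A}dp/z$. This is invariant by (8).

*Deforming all partitions.* Fix a parallel unit field on $\partial C$ and a small $\tau\ne0$. Let $\nu$ be normalized hyperbolic area on $C_\tau$.

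For a prototype with distinct points, the optimal cells of $\mu$ cut $C$ into convex regions $A^1,\dots,A^N$, each of hyperbolic area $2\pi$. Their boundaries form a connected plane graph. Parallel transport around each face is trivial, so the field on $\partial C$ extends to a parallel field on the whole graph.

Deform every region using this field. Interior edges cancel, so $\sum_i\partial A^i_\tau=\partial C_\tau$ as oriented curves. Comparing winding numbers shows that the $A^i_\tau$ partition $C_\tau$ up to null sets. They have the same masses and moments as the $A^i$. Hence

$$\mathcal W_{\rm dot}(\nu,Y)\ge\mathcal W_{\rm dot}(\mu,Y).$$

The same argument, started from $C_\tau$ with the field $(e_\tau,s_\tau)$ and the angle $-\tau$, gives the reverse inequality. By continuity in $Y$, $K_w(\nu)=K_w(\mu)$.

*The deformation is not radial.* Suppose $C_\tau$ were a disc centered at the origin. Then $z_\tau$, and hence $s$, would be constant along $\partial C$. Equation (7) would give $e=(s/z)p+e_0$. The identity $\langle e,p\rangle=-sz$ forces $e_0=0$, and then $s=0$. This contradicts $|e|^2+s^2=1$.

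So some rotation of $\nu$ differs from $\nu$. It has the same second moment. It also has the same moment body, because $K_w(\nu)=K_w(\mu)$ is invariant under rotations. Both measures are solid, which proves (i). $\square$

## References

Alattar, M.; Che, M.; and Lenze, D. 2026. Two-point measures and isometric rigidity of Wasserstein spaces. arXiv:2612.25660.

Amir, T.; Gortler, S. J.; Avni, I.; Ravina, R.; and Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*. arXiv:2306.06529.

Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Boutin, M.; and Kemper, G. 2004. On reconstructing n-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics* 32.

Brieden, A.; and Gritzmann, P. 2012. On optimal weighted balanced clusterings: gravity bodies and power diagrams. *SIAM Journal on Discrete Mathematics* 26.

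Cahill, J.; Iverson, J. W.; Mixon, D. G.; and Packer, D. 2022. Group-invariant max filtering. arXiv:2205.14039.

Chen, B.; Bécigneul, G.; Ganea, O.-E.; Barzilay, R.; and Jaakkola, T. 2020. Optimal transport graph neural networks. arXiv:2006.04804.

Cybenko, G. 1989. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems* 2.

Dann, S.; Herscovici, O.; and Myroshnychenko, S. 2026. Flotation rigidity for convex polytopes. arXiv:2605.09776.

Hilbert, D.; and Cohn-Vossen, S. 1952. *Geometry and the Imagination*. Chelsea.

Huang, H.; Slomka, B. A.; and Werner, E. M. 2019. Ulam floating bodies. *Journal of the London Mathematical Society* 100. arXiv:1803.08224.

Koshevoy, G.; and Mosler, K. 1998. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli* 4.

Liu, Y.; and Pagès, G. 2020. Characterization of probability distribution convergence in Wasserstein distance by $L^p$-quantization error function. *Bernoulli* 26. arXiv:1801.06148.

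Mas-Colell, A. 1977. The recoverability of consumers' preferences from market demand behavior. *Econometrica* 45.

Ryabogin, D. 2022. A negative answer to Ulam's Problem 19 from the Scottish Book. *Annals of Mathematics* 195. arXiv:2102.01787.

Samuelson, P. A. 1948. Consumption theory in terms of revealed preference. *Economica* 15.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Whitney, H. 1932. Congruent graphs and the connectivity of graphs. *American Journal of Mathematics* 54.

Zaheer, M.; Kottur, S.; Ravanbakhsh, S.; Póczos, B.; Salakhutdinov, R.; and Smola, A. 2017. Deep sets. *NeurIPS*.
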